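# THE STRENGTH OF DUAL FEASIBLE FUNCTIONS WITH NEGATIVE ARGUMENTS: PACKING ALL BUT POLYLOGARITHMICALLY MANY ITEMS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dual feasible functions, Bin packing, Integrality gap, Multiple knapsack, Bin covering.

**Abstract:** Dual feasible functions (DFFs) certify that items do not fit into given bins. We determine, up to the exponent of a logarithm, how much these certificates can miss when the sizes are arbitrary real numbers. If no nondecreasing superadditive function excludes a packing of $n$ items into bins of given nonnegative capacities, then all but $O(\log^4 n)$ items can be packed. A loss of $\Omega(\log n)$ items can be unavoidable. For bin packing with sizes in $(-\infty,1]$, the best DFF bound is therefore within $O(\log^4 n)$ of the optimum. Its asymptotic worst-case ratio is nevertheless exactly $1/2$, the same as that of the identity function. For rational instances that have a complete packing, with the items listed one by one, the partial packing is found in polynomial time. This gives additive approximations for multiple knapsack and for bin covering with arbitrary demands.

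## 1 INTRODUCTION

Dual feasible functions go back to (Johnson, 1973) and are a standard source of bounds for packing problems (Fekete and Schepers, 2001; Clautiaux et al., 2010). For nonnegative sizes, the best such bound is the value of the Gilmore–Gomory linear program, which is very close to the optimal number OPT of bins. The difference was shown to be $O(\log^2\mathrm{OPT})$ in (Karmarkar and Karp, 1982) and $O(\log \mathrm{OPT})$ in (Hoberg and Rothvoss, 2017). Recent preprints show that it is unbounded (OpenAI, 2026) and can be of order $\sqrt{\log n/\log\log n}$ for $n$ items (arXiv:2612.24601, 2026).

In (Rietz et al., 2012), DFFs were extended to negative arguments. The maximal and extreme functions on $\mathbb R$ were studied further in (Köppe and Wang, 2018). These works describe the functions, but they do not say whether the resulting bounds remain strong. The classical analysis does not carry over.

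**Example 1.** *A bin that contains an item of size $1-k$ can hold $k$ items of size slightly below $1$. Classical rounding gives up the contents of a few bins and shifts the other items into the vacated places. Here this can leave a multiple of $k$ positive items unpacked, each needing a new bin, and $k$ may be polynomial in $n$.*

We therefore need a rounding that loses few *items*, however many items a bin contains. Our main result, Theorem 1, provides it for arbitrary real sizes and arbitrary nonnegative capacities. Either a superadditive function proves that no packing exists, or all but $O(\log^4 n)$ items can be packed. Theorem 2 shows that $\Omega(\log n)$ items may have to be lost, and that with large negative items the best DFF bound may be only about half the optimum.

To our knowledge, Theorem 1 is new even for nonnegative sizes and equal bins. In that case one can discard one item per bin, as in (Shmoys and Tardos, 1993), or empty the $O(\log n)$ least populated bins of a Hoberg–Rothvoss packing. The better of the two loses $O(\sqrt{n\log n})$ items. We do not improve the Hoberg–Rothvoss bound on the number of extra *bins* for nonnegative sizes.

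Approximation schemes are known for multiple knapsack (Chekuri and Khanna, 2005) and, asymptotically, for bin covering with equal demands (Csirik et al., 2001; Jansen and Solis-Oba, 2003). We obtain additive errors of $O(\log^4 n)$ times the largest profit and of $O(\log^4 n)$ bins, respectively.

Section 2 relates DFFs to fractional packings. Section 3 develops the rounding for bounded sizes, and Section 4 removes this restriction. The worst-case examples are given in Section 5, and the applications in Section 6.

## 2 DEFINITIONS AND ESSENTIAL PROPERTIES

Logarithms are to base 2, and $0\in\mathbb N$. All implied constants are absolute. In algorithmic statements, the data are rational and multisets are listed element by element.

**Definition 1.** *A function $f:\mathbb R\to\mathbb R$ is a* DFF *if $\sum x_i\le 1$ implies $\sum f(x_i)\le 1$ for every finite list of reals. The* DFF bound *of the sizes $a=(a_1,\dots,a_n)$ is*
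$$D(a)=\sup\Big\{\sum_{i} f(a_i): f \text{ is a DFF}\Big\}.$$
*If all $a_i\le1$, then $\mathrm{OPT}(a)$ is the least number of parts of total size at most $1$ into which the items can be partitioned.*

Clearly $D(a)\le \mathrm{OPT}(a)$. A DFF $g\ge f$ satisfies $g(x)\le 1-f(1-x)$, so by Zorn's lemma every DFF lies below a maximal one. Hence maximal DFFs suffice in the supremum.

Let $\mathcal F$ be the set of nondecreasing superadditive functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. Every maximal DFF belongs to $\mathcal F$ (Rietz et al., 2012, Theorem 1).

**Definition 2.** *An* instance *consists of $n\ge2$ items with sizes $a_i\in\mathbb R$ and $m\ge1$ bins with capacities $b_j\ge0$. A* packing *of a set of items assigns them to the bins so that bin $j$ receives total size at most $b_j$. The instance is* admissible *if*
$$\sum_{i=1}^n f(a_i)\le\sum_{j=1}^m f(b_j)\qquad\text{for all } f\in\mathcal F. \tag{1}$$

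If all items can be packed, then the instance is admissible.

**Proposition 1.** *An instance with $m$ bins of capacity $1$ is admissible if and only if $D(a)\le m$.*

*Proof.* If (1) holds, apply it to the maximal DFFs and use $f(1)\le1$. Conversely, let $f\in\mathcal F$ and $t>f(1)\ge0$. Then $f/t$ is a DFF, so $\sum f(a_i)\le tm$. Let $t$ tend to $f(1)$. □

**Definition 3.** *A* pattern *for bin $j$ is a vector $x\in\mathbb N^n$ with $a^\top x\le b_j$. A* fractional packing with error $\varepsilon$ *consists of a random pattern $X_j$ for each bin, taking finitely many values, such that $\|\sum_j\mathbb E X_j-\mathbf 1\|_1\le\varepsilon$.*

Patterns may repeat items, and they may be arbitrarily long.

**Proposition 2.** *An admissible instance has a fractional packing with error $\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Otherwise, $\mathbf 1$ can be strictly separated from the Minkowski sum of the convex hulls of the pattern sets. Thus there is $y\in\mathbb R^n$ with $\sum_i y_i>\sum_jV(b_j)$, where
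$$V(t)=\sup\{y^\top x:\ x\in\mathbb N^n,\ a^\top x\le t\},\qquad \sup\emptyset=-\infty .$$
The values $V(b_j)$ are nonnegative, and hence finite.

If $r\in\mathbb N^n$ and $a^\top r\le0$, then all multiples of $r$ are patterns, so $y^\top r\le0$. The cone $\{r\ge0:a^\top r\le0\}$ has interior points or is a face of the orthant, so its rational points are dense. By Farkas' lemma, $y\le\lambda a$ for some $\lambda\ge0$. In particular, $V(t)\le\lambda t$. Put
$$f(t)=\max\{V(t),\ \lambda t-\lambda\max_j b_j\}.$$
This function is real-valued and nondecreasing, and $f(0)=0$. It is superadditive, because $V$ is superadditive and both terms are at most $\lambda t$. Finally, $f(a_i)\ge y_i$ and $f(b_j)=V(b_j)$, which contradicts (1). □

## 3 TOOLS FOR ROUNDING

In this section all sizes lie in $[-1,1]$. Multisets of items and their expectations are regarded as nonnegative vectors. For such a vector $\nu$, we write $|\nu|$ for the sum of its entries and $s(\nu)$ for its total size.

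The first tool is the averaging argument of (Blackwell, 1956).

**Proposition 3.** *Let $\eta,R>0$, and let $U\subseteq\mathbb R^d$ consist of vectors of Euclidean norm at most $R$. Suppose that for every $y$ with $\|y\|_\infty=1$ there is $v\in U$ with $y^\top v\le\eta$. Then $T=\lceil R^2/\eta^2\rceil$ applications of this hypothesis produce $T$ vectors of $U$ whose mean has Euclidean norm at most $2\eta$.*

*Proof.* Let $\sigma_t$ be the sum of the first $t$ vectors. Choose the next one for $y=\sigma_t/\|\sigma_t\|_\infty$, or for any $y$ if $\sigma_t=0$. Then
$$\|\sigma_{t+1}\|_2^2\le(\|\sigma_t\|_2+\eta)^2+R^2.$$
Induction gives $\|\sigma_t\|_2\le\eta t+R\sqrt t$. □

The next proposition makes patterns sparse. Its pigeonhole argument comes from (Gomory, 1969) and (Eisenbrand and Shmonin, 2006), and was used for patterns with integer sizes in (Jansen et al., 2020). We cannot round the sizes, so we apply the argument to rounded dual prices.

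**Proposition 4.** *Let $N\ge2$, and let $x$ be a multiset with $1\le|x|\le N$. There is a random multiset $x'$, computable in polynomial time and using only sizes that occur in $x$, such that $\|\mathbb Ex'-x\|_1\le1/N$ and always*
$$|x'|=|x|,\qquad s(x')\le s(x),\qquad \prod_i(1+x'_i)\le(N+1)(4N^4+1). \tag{2}$$

*Proof.* Let $d\le N$ be the number of distinct sizes in $x$, and put $Q=2N^3$. Given $y\in\mathbb R^d$ with $\|y\|_\infty=1$, let $q=\lfloor Qy\rfloor$. Among all $x'\in\mathbb N^d$ with $|x'|=|x|$ and $q^\top x'=q^\top x$, take the one that minimizes $(s(x'),x'_1,\dots,x'_d)$ lexicographically. It is found by dynamic programming over the length and the $q$-value.

For integer vectors $0\le u\le x'$, the pair $(|u|,q^\top u)$ takes at most $(N+1)(4N^4+1)$ values. If $u\ne v$ gave the same pair, both $x'\pm(u-v)$ would be candidates, and one would precede $x'$. This proves (2).

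All entries of $y-q/Q$ lie in $[0,1/Q)$, so $y^\top(x'-x)\le N/Q$. Apply Proposition 3 to the differences $x'-x$, with $\eta=N/Q$ and $R=2N$. Their mean has Euclidean norm at most $N^{-2}$, and hence $1$-norm at most $1/N$. □

A sparse pattern may still ask for many copies of one size. The following proposition replaces $K$ such copies by $K$ other items, with a loss of space that does not depend on $K$. We write $B\le\beta$ if every item of $B$ has size at most $\beta$, and similarly $\beta\le B$.

**Proposition 5.** *Let $B_0,\dots,B_M$ be disjoint blocks of $K$ items each, and let $B_{t-1}\le\beta_t\le B_t$ for $t=1,\dots,M$. Then their union contains disjoint sets $C_1,\dots,C_M$ of $K$ items each, such that*
$$s(C_t)\le K\beta_t\quad\text{for all }t,\qquad \sum_{t=1}^M\big(K\beta_t-s(C_t)\big)\le2\lceil\log(M+1)\rceil .$$

*Proof.* For each odd $t$, start with $B_{t-1}$ and exchange its items one at a time for those of $B_t$. The total size rises from at most $K\beta_t$ to at least $K\beta_t$. Let $C_t$ be the last set whose size is at most $K\beta_t$. Its shortfall is at most the length of $[\min B_{t-1},\max B_t]$. For different odd $t$ these intervals have disjoint interiors, so the shortfalls add up to at most $2$.

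The $K$ unused items of $B_{t-1}\cup B_t$ form a new block. The new blocks, together with $B_M$ if $M$ is even, satisfy the hypothesis for $\beta_2,\beta_4,\dots$ Thus we can repeat with $\lfloor M/2\rfloor$ in place of $M$. There are $\lceil\log(M+1)\rceil$ rounds. □

For use in Section 4, we give each item one of three colours. A *type* is a size together with a colour. For finitely supported vectors $\mu,\nu$ indexed by types, let $\operatorname{dist}(\mu,\nu)$ be the largest absolute difference between their masses on a set of the form "given colour, size at most $\theta$".

**Proposition 6.** *Let $I$ be a multiset of at most $N$ coloured items, where $N\ge2$. Let $J$ be a finite set of bins with capacities $c_j$. Suppose that random multisets $X_j$, each taking finitely many values, satisfy $s(X_j)\le c_j$, and that $\mu=\sum_j\mathbb EX_j$ satisfies $\operatorname{dist}(\mu,I)\le4$.*

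*Then there are a set $J_0$ of $O(\log^3N)$* exceptional *bins and a partition of $I$ into $I_0$ and sets $I_j$, $j\in J\setminus J_0$, such that:*

1. *$s(I_j)\le c_j$, and $I_j$ has the same number of items of each colour as some value of $X_j$;*
2. *$s(I_0)\le\sum_{j\in J_0}c_j+W$, where $W=O(\log^4N)$ is a positive integer depending only on $N$.*

*They can be computed in polynomial time.*

*Proof.* The proof has five steps.

*Step 1: slots.* We have $|\mu|\le N+12\le7N$. Call a value of $X_j$ *long* if it has more than $N$ items. The probabilities of the long values, summed over all bins, are at most $7$.

In every other value, replace each nonempty colour part independently according to Proposition 4. This changes $\mu$ by at most $|\mu|/N\le7$ in the $1$-norm. Keeping the same notation, we now have $\operatorname{dist}(\mu,I)\le11$.

Write the multiplicities in these new values in binary. Each nonzero digit is a request for $2^h$ items of one type. We call it a *slot*, whose *size* is the size of that type and whose *class* is the pair (colour, $h$). An integer $u$ has at most $\log(1+u)$ nonzero binary digits. By (2), each value therefore has at most $k$ slots, for an integer $k=O(\log N)$. There are $L=3(\lfloor\log N\rfloor+1)$ classes. Long values have no slots.

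*Step 2: allotting the items to the classes.* Write $\mu=\mu_0+\sum_\kappa\mu_\kappa$, where $\mu_0$ comes from the long values and $\mu_\kappa$ from the slots of class $\kappa$.

A *cut* consists of all types of one colour, or of those with size $\le\theta$, or of those with size $<\theta$, where $\theta$ is the size of an item of $I$. There are at most $2N+1$ cuts per colour. On every cut, the masses of $\mu$ and $I$ differ by at most $11$.

Fix a colour, and lay its $\mu$-mass along the positive half-line in order of increasing size. Let $G_\kappa(t)$ be the amount of $\mu_\kappa$ in $[0,t]$. The unused part of the half-line is counted in $G_0$.

Process the items of this colour in increasing order, with a greedy apportionment rule (cf. Tijdeman, 1980). Let $n_\kappa(t)$ count the items given to index $\kappa$ among the first $t$. Give item $t$ to an index $\kappa$, possibly $0$, with $G_\kappa(t)-n_\kappa(t-1)>0$. Such an index exists because these differences sum to $1$.

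Then $n_\kappa(t)\le G_\kappa(t)+1$ for all $\kappa$. Both families sum to $t$, so also $n_\kappa(t)\ge G_\kappa(t)-L$. Since $G_\kappa$ is $1$-Lipschitz, the set $I^\kappa$ of items given to class $\kappa$ satisfies
$$\big|\,|I^\kappa\cap S|-\mu_\kappa(S)\,\big|\le L+11\qquad\text{for every cut }S. \tag{3}$$

*Step 3: choosing one value for almost every bin.* We use iterated rounding in the manner of (Beck and Fiala, 1981) and (Bohus, 1990); see (Eisenbrand et al., 2013) for its connection with bin packing.

The variables are the probabilities $z_{jx}=\Pr[X_j=x]\ge0$, with $\sum_xz_{jx}=1$ for each bin. Variables that become $0$ or $1$ are frozen. We always preserve the total probability of the long values and the total expected size $\sum z_{jx}s(x)$.

Suppose that $r$ equations are imposed besides the bin equations, and that we move to a vertex of the resulting polytope. The columns of its $\varphi$ fractional variables are linearly independent. They meet at most $\varphi/2$ bin equations, since a bin cannot have exactly one fractional variable. Hence $\varphi\le\varphi/2+r$, that is, $\varphi\le2r$.

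First preserve the expected number of slots of each class in each cut. This leaves $\varphi=O(NL)$ fractional variables. Then drop these equations, and repeat the following phase while $\varphi\ge16$.

For each class, list in order of size its slots in the values with fractional variables. Give each slot the weight $z_{jx}$ of its value. The lists have at most $k\varphi$ entries altogether. Divide each list into consecutive groups of $8k$ entries and a shorter remainder. Move to a vertex while preserving the weight of each full group.

At most $2(\varphi/8+2)\le\varphi/2$ fractional variables remain, so there are $O(\log N)$ phases. A cut meets a list in a prefix. Thus one phase changes the expected number of slots of a class in a cut by at most $8k$.

At the end, at most $7$ bins are undecided and at most $7$ have chosen a long value. Declare these bins exceptional and ignore their slots. Every other bin $j$ has chosen a value $x_j$. By (3), there is a positive integer $E=O(\log^2N)$, depending only on $N$, with the following property. For each class $\kappa$ of multiplicity $K=2^h$ and each cut $S$,
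$$\big|\,K\cdot\#\{\text{chosen slots of class }\kappa\text{ in }S\}-|I^\kappa\cap S|\,\big|\le KE. \tag{4}$$

*Step 4: filling the slots.* Fix a class, and let $\beta_1\le\dots\le\beta_M$ be the sizes of its chosen slots. Sort $I^\kappa$ and divide it into consecutive blocks $B_1,B_2,\dots$ of $K$ items. By (4), $M\le N+E$, and there are at least $M-E$ full blocks. We claim that
$$B_{t-E}\le\beta_t\le B_{t+E}\qquad\text{for }E<t\le M-2E. \tag{5}$$

If $B_{t-E}$ had an item of size $\theta>\beta_t$, the cut "$<\theta$" would contain at least $t$ slots and fewer than $(t-E)K$ items. If $B_{t+E}$ had an item of size $\theta<\beta_t$, the cut "$\le\theta$" would contain at most $t-1$ slots and more than $(t+E-1)K$ items. Both cases contradict (4).

At most $3E$ slots lie outside the range of (5). Declare their bins exceptional. Divide the other slots according to $t \bmod 2E$. For each residue, (5) gives a chain
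$$B_{t-E}\le\beta_t\le B_{t+E}\le\beta_{t+2E}\le B_{t+3E}\le\cdots,$$
and different residues use different blocks. Fill the slots of each chain by Proposition 5.

Over all classes, $|J_0|\le14+3EL=O(\log^3N)$. The total shortfall is at most
$$W_1=4EL\lceil\log(N+E+1)\rceil=O(\log^4N).$$

*Step 5: the remaining items.* For $j\notin J_0$, let $I_j$ consist of the items placed in the slots of $x_j$. These sets satisfy property 1. Let $I_0$ contain all other items.

For a vector $\nu$ of one colour, $s(\nu)=|\nu|-\int_{-1}^1\nu(\text{size}\le\theta)\,d\theta$. Summing over the three colours gives $s(I)\le s(\mu)+99$. Step 3 preserved the total expected size, so
$$s(\mu)\le\sum_{j\notin J_0}s(x_j)+\sum_{j\in J_0}c_j\le\sum_{j\notin J_0}s(I_j)+W_1+\sum_{j\in J_0}c_j .$$
Property 2 follows with $W=W_1+99$.

All steps take polynomial time. In particular, each phase of Step 3 multiplies a common denominator by a subdeterminant of polynomial encoding length, so the numbers remain of polynomial length. □

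## 4 THE QUALITY OF THE BOUNDS

We now allow arbitrary real sizes. The largest positive items are given up to pay for the term $W$. Large negative items are temporarily turned into bins.

**Proposition 7.** *If an instance has a fractional packing with error $1/n$, then all but $O(\log^4n)$ items can be packed. Such a packing can be computed from the fractional packing in polynomial time.*

*Proof.* Take $W$ from Proposition 6 for $N=2n$. If there are at most $W$ positive items, discard them and put all other items into the first bin.

Otherwise, scale the instance so that the $W$-th largest size is $1$. Reduce the $W$ largest sizes to $1$, and call these items *dummies*. They will be discarded. All patterns remain feasible, and all sizes are now at most $1$.

Call an item *huge* if its size is less than $-1$, and let $g$ be the number of huge items. For each huge item of size $-c$, create an *auxiliary bin* of capacity $c$. All other items receive colour 1. Put $u=\sum_j\mathbb EX_j$.

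*Transforming the patterns.* In each pattern, process the copies of huge items in turn. To a copy of size $-c$, attach unattached positive items of the pattern one at a time, keeping their total size $\tau$ at most $c$. Stop when none is left or the next one does not fit. Put $\rho=\min\{1,c-\tau\}$. Replace the copy and its attached items by one item of size $-\rho$ and colour 3.

The pattern stays feasible. If always $c-\tau\le1$, its size is unchanged. Otherwise all its positive items have been attached, and its new size is at most $0$.

The attached items, together with one item of size $\rho$ and colour 2, form a pattern for the auxiliary bin. Give it the probability of the pattern from which it came. For huge item $i$ these weights sum to $u_i$, and we divide them by $u_i$ to obtain a distribution.

*The new list of items.* Let $\nu$ be the weighted distribution of the numbers $\rho$ before this division. Its total mass differs from $g$ by at most $1/2$. For $t=1,\dots,g$, let $\rho_t$ be the least $\theta$ with $\nu([0,\theta])\ge t-1/2$. Let $I$ consist of the items of colour 1, the items $\rho_t$ in colour 2, and the items $-\rho_t$ in colour 3. Then $|I|\le2n$.

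Before the division, the distance between $I$ and the weighted sum of all patterns is at most $1$. The auxiliary patterns contain total item mass at most $|u|\le n+1/2$, and $|1/u_i-1|\le2/n$. Hence the division adds at most $5/2$ to the distance, and Proposition 6 applies.

*Removing the auxiliary objects.* We maintain a *pool* of items and a set $R$ of emptied original bins. Initially, $R$ is the set of exceptional original bins. The pool consists of $I_0$ and the huge items whose auxiliary bins are exceptional. By property 2,
$$s(\text{pool})\le\sum_{j\in R}b_j+W. \tag{6}$$
*Releasing* a feasibly packed original bin means adding it to $R$ and its contents to the pool. This preserves (6).

Each nonexceptional auxiliary bin contains exactly one item $\rho_t$ of colour 2 and no item of colour 3. Its items of colour 1 and its huge item have total size at most $-\rho_t$. Substitute them for the item $-\rho_t$, which lies in an original bin or in the pool. No load increases.

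The remaining items of colour 2 lie in the pool, one for each exceptional auxiliary bin. For each such $\rho_t$, release the bin containing $-\rho_t$, if there is one, and delete both items. Only original items are now left.

Release the first bin and every bin containing a dummy, unless already in $R$. Discard the $W$ dummies. We obtain
$$s(\text{pool})\le\sum_{j\in R}b_j,\qquad 1\le|R|\le|J_0|+W+1 .$$

*Packing the pool.* Feed its items into the bins of $R$, nonpositive items first. Whenever an item makes the current bin overflow, discard that item and pass to the next bin. If all bins overflowed, the processed items would have total size greater than $\sum_{j\in R}b_j$. This is impossible, since the unprocessed items are positive. Hence the whole pool is processed with at most $|R|-1$ further discards.

Altogether, at most $2W+|J_0|=O(\log^4n)$ items are discarded. □

It remains to find the fractional packing efficiently. We allow a choice among sets of items, which is needed in Section 6.

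**Proposition 8.** *Let an instance and a rational polytope $Z\subseteq[0,1]^n$, described by inequalities, be given. In polynomial time one can do one of the following:*

- *find $z\in Z$ and random patterns with $\|\sum_j\mathbb EX_j-z\|_1\le1/n$;*
- *correctly report that no set of items that can be packed has its incidence vector in $Z$.*

*Proof.* We may assume $Z\neq\emptyset$. Put $Q=2n^3$. Given $y$ with $\|y\|_\infty=1$, let $q=\lfloor Qy\rfloor$. For each bin, find a pattern $x_j$ of length at most $n$ that maximizes $q^\top x_j$. For this, compute by dynamic programming the least size for each length and $q$-value. Also find a vertex $z$ of $Z$ that minimizes $y^\top z$.

If a set with incidence vector $z^*\in Z$ can be packed, then
$$\sum_jy^\top x_j\ge\frac{q^\top z^*}{Q}\ge y^\top z-\frac nQ .$$
If the resulting inequality between the outer terms ever fails, give the negative answer. Otherwise, run Proposition 3 on the vectors $z-\sum_jx_j$, with $\eta=n/Q$ and $R=(m+1)n$. Their mean has $1$-norm at most $1/n$. □

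**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $n\ge2$ items of arbitrary real sizes and $m\ge1$ bins of arbitrary nonnegative capacities.*

*(a) If the instance is admissible, then all but at most $C\log^4n$ items can be packed.*

*(b) For rational data, a deterministic polynomial-time algorithm either packs all but at most $C\log^4n$ items, or correctly reports that there is no packing of all items.*

*Proof.* Part (a) follows from Propositions 2 and 7. Part (b) follows from Proposition 8 with $Z=\{\mathbf 1\}$ and Proposition 7. □

**Corollary 1.** *If $n\ge2$ and all sizes lie in $(-\infty,1]$, then*
$$D(a)\le\mathrm{OPT}(a)\le D(a)+1+C\log^4n .$$
*For rational sizes, a packing into at most $\mathrm{OPT}(a)+C\log^4n$ bins can be found in polynomial time.*

*Proof.* Apply Proposition 1 and Theorem 1(a) with $m=\max\{1,\lceil D(a)\rceil\}$, and give each discarded item its own bin. For the algorithm, try $m=1,\dots,n$ in Theorem 1(b). □

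## 5 WORST-CASE EXAMPLES

For nonnegative sizes, $D(a)/\mathrm{OPT}(a)$ tends to $1$ as $\mathrm{OPT}(a)$ grows. With negative sizes this fails as badly as possible.

**Theorem 2.** *Consider lists of sizes in $(-\infty,1]$.*

*(a) If $\mathrm{OPT}(a)\ge2$, then $D(a)\ge\sum_ia_i>\mathrm{OPT}(a)/2$.*

*(b) For every integer $r\ge1$, there is a list of $n<3\cdot16^r$ items with $\mathrm{OPT}(a)\ge r$ and $D(a)\le(r+1)/2$.*

*Proof.* (a) The identity is a DFF. In an optimal packing, any two bins have total load greater than $1$. Average over all pairs of bins.

(b) For $j=1,\dots,r$, put
$$\varepsilon=4^{-r-1},\qquad K_j=16^j,\qquad \eta_j=\varepsilon4^{-j}.$$
We use the capacity $c=2-\varepsilon$. Dividing all sizes by $c$ then gives the required list. For each $j$, take

- $K_j$ items of size $1-\eta_j$;
- $K_j-1$ items of size $1$;
- one negative item of size $c-2K_j(1-\eta_j)$.

Thus $n=2\sum_jK_j<3\cdot16^r$. Note also that $\sum_jK_j\eta_j<1/3$.

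*Two copies of the list fit into $r+1$ bins.* Bin $j$ receives one negative item of index $j$ and all $2K_j$ items of size $1-\eta_j$. Its load is $c$. All remaining items together have size $\sum_j(2K_j\eta_j-\varepsilon)<c$. Applying any DFF to this packing gives $2D(a)\le r+1$.

*One copy needs $r$ bins.* Give weight $1$ to each positive item and weight $2-2K_j$ to the negative item of index $j$. The total weight is $r$, so it suffices to show that a feasible bin has weight at most $1$.

Call $\eta_j$ the *saving* of an item of size $1-\eta_j$. The size of negative item $j$ exceeds its weight by $2K_j\eta_j-\varepsilon>0$. There are three cases to exclude.

1. A bin of weight at least $3$ has load greater than $3-1/3>c$.
2. A bin of weight $2$ without negative items has load at least $2-2\eta_1>c$.
3. Suppose that a bin has weight $2$ and that $j$ is the largest index of a negative item in it. The bin has at most $2\sum_{i\le j}K_i<\frac{32}{15}K_j$ positive items. Those of index greater than $j$ save at most $\eta_j/4$ each. All items of index at most $j$ together save less than $\frac43K_j\eta_j$. The total saving is therefore less than $(\frac8{15}+\frac43)K_j\eta_j<2K_j\eta_j$, and the load exceeds $2-\varepsilon=c$. □

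Consequently, the asymptotic worst-case ratio of $D(a)$ to $\mathrm{OPT}(a)$ is exactly $1/2$, and the additive gap can exceed $\frac18\log n-1$.

With $\lceil(r+1)/2\rceil$ bins these lists are admissible, but at least $r/2-1$ items must be discarded. Hence the loss in Theorem 1(a) cannot be replaced by $o(\log n)$, nor by a bound $o(m)$ that depends only on $m$.

## 6 USING THE ROUNDING FOR COVERING AND KNAPSACK PROBLEMS

Theorem 1 also applies to problems whose data are nonnegative. For example, on machines of different speeds with a common deadline, it either proves the deadline infeasible or meets it for all but $O(\log^4n)$ jobs. We give two further consequences.

**Corollary 2.** *Let $n\ge2$ items of nonnegative rational sizes and finitely many bins with positive rational demands be given. A bin is covered if it receives at least its demand. In polynomial time one can cover at least $\mathrm{OPT}-O(\log^4n)$ bins, where $\mathrm{OPT}$ is the largest number that can be covered.*

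*Proof.* If $k\le n$ bins can be covered, then so can the $k$ smallest demands $d_1,\dots,d_k$. Choose $\Lambda$ larger than the total item size. Take $k$ bins of capacity $\Lambda$, negate all sizes, and add items of sizes $\Lambda+d_1,\dots,\Lambda+d_k$. This instance has a complete packing.

In the packing returned by Theorem 1(b), no bin holds two of the new items. A bin holding $\Lambda+d_j$ contains original items that cover $d_j$. Try all $k$. □

**Corollary 3.** *Consider the multiple knapsack problem with $n\ge2$ items, nonnegative rational sizes and capacities, and nonnegative integer profits $p_i$. A packing of profit at least $\mathrm{OPT}-O(\log^4n)\max_ip_i$ can be found in polynomial time.*

*Proof.* Apply Proposition 8 to $Z=\{z\in[0,1]^n:p^\top z\ge\pi\}$. It succeeds for every $\pi\le\mathrm{OPT}$, so binary search gives random patterns and a vector $z$ with $p^\top z\ge\mathrm{OPT}$.

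Number the items by decreasing size. The system
$$0\le z'\le\mathbf 1,\qquad\sum_{i\le t}z'_i\le\Big\lceil\sum_{i\le t}z_i\Big\rceil\quad(t=1,\dots,n)$$
is totally unimodular. It therefore has an integer solution of profit at least $p^\top z$. Remove its first item, if any, and call the resulting set $S$. Then $|S\cap\{1,\dots,t\}|\le\sum_{i\le t}z_i$ for all $t$. We may assume $|S|\ge2$, since otherwise the empty packing suffices.

Lay intervals of lengths $z_1,\dots,z_n$ consecutively on the positive half-line, and assign $(\ell-1,\ell]$ to the $\ell$-th item of $S$. In each pattern, replace item $i$ by the item assigned to a uniform random point of its interval. Delete it if there is no such item or if $z_i=0$. No size increases, by the prefix inequalities. Using one uniform random number for all intervals keeps the number of patterns polynomial.

In expectation, this substitution maps $z$ to the incidence vector of $S$ and does not increase $1$-norm distances. We obtain a fractional packing of $S$ with error $1/n\le1/|S|$. Apply Proposition 7. □

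## 7 CONCLUSIONS

Superadditive functions on the real line decide packing problems with arbitrary real sizes and nonnegative capacities up to $O(\log^4n)$ items. A loss of $\Omega(\log n)$ items can occur. Negative arguments also bring a real change: the error of the best DFF bound can be a constant fraction of the optimum, and its asymptotic worst-case ratio drops from $1$ to $1/2$.

Two questions remain open. The first is the exact order of the loss between $\log n$ and $\log^4n$. The second is the asymptotic ratio for sizes in $[-1,1]$, since the examples of Theorem 2 use unbounded negative sizes.

## REFERENCES

arXiv:2612.24601 (2026). Slot trees and the additive configuration gap in bin packing. Preprint.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

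Bohus, G. (1990). On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1:215–220.

Chekuri, C. and Khanna, S. (2005). A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35:713–728.

Clautiaux, F., Alves, C., and Valério de Carvalho, J. (2010). A survey of dual-feasible and superadditive functions. *Annals of Operations Research*, 179:317–342.

Csirik, J., Johnson, D., and Kenyon, C. (2001). Better approximation algorithms for bin covering. In *Proc. SODA*.

Eisenbrand, F., Pálvölgyi, D., and Rothvoß, T. (2013). Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms*, 9(3).

Eisenbrand, F. and Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568.

Fekete, S. and Schepers, J. (2001). New classes of fast lower bounds for bin packing problems. *Mathematical Programming*, 91:11–31.

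Gomory, R. (1969). Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558.

Hoberg, R. and Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. In *Proc. SODA*.

Jansen, K., Klein, K.-M., and Verschae, J. (2020). Closing the gap for makespan scheduling via sparsification techniques. *Mathematics of Operations Research*, 45:1371–1392.

Jansen, K. and Solis-Oba, R. (2003). An asymptotic fully polynomial time approximation scheme for bin covering. *Theoretical Computer Science*, 306:543–551.

Johnson, D. (1973). Near optimal bin packing algorithms. Dissertation, Massachusetts Institute of Technology.

Karmarkar, N. and Karp, R. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. FOCS*.

Köppe, M. and Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.

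OpenAI (2026). Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

Rietz, J., Alves, C., Valério de Carvalho, J. M., and Clautiaux, F. (2012). Computing valid inequalities for general integer programs using an extension of maximal dual feasible functions to negative arguments. In *Proc. ICORES*, pages 39–47.

Shmoys, D. and Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474.

Tijdeman, R. (1980). The chairman assignment problem. *Discrete Mathematics*, 32:323–330.
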